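\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Q-learning for Quantile MDPs without Smoothing:\\
Convergence and Minimax Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
VaR-Q-learning is a model-free method for optimizing a quantile of the return in a Markov decision process (MDP). Its known guarantee is asymptotic, requires a finite horizon, and concerns the fixed point of a smoothed loss. We prove that the algorithm converges almost surely without smoothing, over finite and infinite horizons. With geometrically decaying step sizes, $\tilde O(SAT^2(\alpha(1-\alpha)+\eps)/\eps^2)$ samples suffice for its last iterate to yield a policy whose $\alpha$-quantile is at least the optimal $(\alpha-\eps)$-quantile minus $\eta$. The dependence on $1/\eta$ is polylogarithmic, and the rewards need only be bounded. A matching lower bound shows that this is minimax optimal for time-dependent MDPs and $\alpha\le 1/2$. For stationary MDPs, a fitted variant saves a factor $T$ and is again optimal when $\eps$ is small.
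\end{abstract}

\section{Introduction}

Many applications of reinforcement learning (RL) call for a return that is secured with a prescribed probability. The corresponding objective is a quantile of the return, known as the value-at-risk (VaR). Optimal VaR policies depend on the history, but they can be computed by dynamic programming (DP) when the model is known \citep{li22,hau23}.

For unknown models, \citet{hau24} derived a nested VaR recursion and turned it into an algorithm, VaR-Q-learning. Their main result (Theorem~4.8 there) is that, for a finite horizon and a strongly convex surrogate of the quantile loss, the iterates converge almost surely to the fixed point of the surrogate recursion. That theorem gives no rate and does not compare its limit with the optimal VaR. The authors leave open both the exact quantile loss and the infinite horizon.

The difficulty is that returns have atoms and gaps. The exact update is then discontinuous, its fixed point need not be unique, and a small change in the model can move a quantile far. The finite-sample theory of quantile temporal-difference learning avoids these effects by assuming regular reward densities, and it covers only policy evaluation \citep{cheng26}. The regret bounds available for quantile control are model-based and involve instance-dependent constants \citep{av25,av26}.

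In this paper, we measure error in the risk level as well as in the value, which removes the need for regularity. We first extend the convergence theorem of \citet{hau24} to the exact loss and to the infinite horizon. Our main result, Theorem~\ref{thm:main}, then bounds the number of samples after which the same update yields a near-optimal policy for the true VaR objective. We show that this bound is optimal, up to logarithms, in the numbers of states and actions, the horizon, the risk level, and the accuracy. To our knowledge, it is the first finite-sample guarantee for model-free optimization of the static VaR.

Section~\ref{sec:prel} defines the model. Section~\ref{sec:dp} shows how errors propagate through the VaR recursion, and Section~\ref{sec:ql} uses this to analyze Q-learning. Section~\ref{sec:minimax} gives the lower bounds and treats stationary models. Section~\ref{sec:related} discusses earlier work and what remains open.

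\section{Preliminaries and Formal Model}\label{sec:prel}

This section fixes the objective and the accuracy criterion. Its one lemma is proved in Appendix~\ref{app:prel}.

\paragraph{Notation.}
We write $[n]=\{0,\dots,n\}$. Random rewards, next states, and returns carry a tilde. The notation $\tilde O$ hides polylogarithmic factors.

\paragraph{Quantiles and Value-at-Risk.}
For a bounded random variable $\tilde x$ and $\alpha\in[0,1)$, let $\VaR_\alpha[\tilde x]=\max\{z\mid \PP[\tilde x<z]\le\alpha\}$. Set $\VaR_\alpha=-\infty$ for $\alpha<0$ and $\VaR_\alpha=\infty$ for $\alpha\ge1$. Then $z\le\VaR_\alpha[\tilde x]$ is equivalent to $\PP[\tilde x<z]\le\alpha$ for all real $z$ and $\alpha$.

\paragraph{Elicitability.}
For $\alpha\in(0,1)$ and $\kappa\in(0,1]$, define
\[
\psi^0_\alpha(y)=\alpha-\one\{y<0\},\qquad
\psi^\kappa_\alpha(y)=\psi^0_\alpha(y)\cdot\min\{|y|/\kappa,\;1+\kappa(|y|-\kappa)\}.
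\]
For every $\kappa\in[0,1]$, the function $\psi^\kappa_\alpha$ is non-decreasing and $|\psi^\kappa_\alpha(y)|\le1+|y|$. Let $\ell^\kappa_\alpha(y)=\int_0^y\psi^\kappa_\alpha$. For $\kappa>0$ this is the soft-quantile loss of \citet{hau24}. For $\kappa=0$ it is the quantile loss \citep{kb78}, and $x$ minimizes $\E[\ell^0_\alpha(\tilde x-x)]$ exactly when $\PP[\tilde x<x]\le\alpha\le\PP[\tilde x\le x]$.

\paragraph{MDPs with Value-at-Risk Objective.}
The MDP has $S$ states, $A$ actions, a discount factor $\gamma\in(0,1]$, and a horizon $T\le\infty$. With $t$ steps to go, action $a$ in state $s$ produces a reward $\tilde r\in[0,1]$ and a next state $\tilde s'$ with an arbitrary joint law $p_t(s,a)$. The MDP is \emph{stationary} if $p_t$ does not depend on $t$. When $T=\infty$, we require stationarity and $\gamma<1$, and we write $H=1/(1-\gamma)$. The model of \citet{hau24} is the stationary one with $T<\infty$ and deterministic rewards.

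Policies may be randomized and history-dependent. Let $\tilde G_t=\sum_{k<t}\gamma^k\tilde r_k$ be the return with $t$ steps to go, and define
\[
q^\star_t(s,\alpha,a)=\sup_{\pi\text{ starting with }a}\VaR^{\pi,s}_\alpha[\tilde G_t],
\qquad v^\star_t(s,\alpha)=\max_a q^\star_t(s,\alpha,a).
\]
When $T=\infty$, we have $q^\star_h\le q^\star_\infty\le q^\star_h+\gamma^hH$ for every finite $h$. The following threshold recursion is classical \citep{wl99,xp25}. We use it only in the analysis.

\begin{lemma}\label{lem:F}
For finite $t$, let $F_0(s,z,a)=\one\{z>0\}$, $F_t(s,z)=\min_aF_t(s,z,a)$, and
\[
F_t(s,z,a)=\E\big[F_{t-1}(\tilde s',(z-\tilde r)/\gamma)\big],\qquad(\tilde r,\tilde s')\sim p_t(s,a).
\]
Then $F_t(s,z,a)$ is non-decreasing and left-continuous in $z$, and it is the minimum of $\PP^{\pi,s}[\tilde G_t<z]$ over policies starting with $a$. For all real $z$ and $\alpha$,
\begin{equation}\label{eq:dual}
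z\le q^\star_t(s,\alpha,a)\iff F_t(s,z,a)\le\alpha,
\qquad
z\le v^\star_t(s,\alpha)\iff F_t(s,z)\le\alpha .
\end{equation}
\end{lemma}

\begin{definition}
Fix an initial state $s_0$ and $0<\eps\le\alpha_0<1$. A policy $\pi$ is \emph{$(\eps,\eta)$-optimal} if
\[
\VaR^{\pi,s_0}_{\alpha_0}[\tilde G_T]\;\ge\; v^\star_T(s_0,\alpha_0-\eps)-\eta .
\]
Throughout, $\sigma=\alpha_0(1-\alpha_0)+\eps$, so that $x(1-x)\le\sigma$ on $[\alpha_0-\eps,\alpha_0]$.
\end{definition}

Some slack in the level is unavoidable, since the lower bounds of Theorem~\ref{thm:lower} diverge as $\eps\to0$. With deterministic rewards and $T<\infty$, the return takes finitely many values. In that case, for all but finitely many $\alpha_0$, an $(\eps,\eta)$-optimal policy is exactly optimal once $\eps$ and $\eta$ are small enough.

\section{Approximate VaR Dynamic Programming}\label{sec:dp}

In this section, we give a one-step condition under which a table of quantiles yields accurate values and a good policy. The proofs are in Appendix~\ref{app:dp}.

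\subsection{Discretized Quantile Q-functions}

We use the uniform discretization of \citet{hau24} with $J\ge2$ levels. A \emph{layer} is a function $y(s,j,a)$ with $j\in[J-1]$. Given a transition $(\tilde r,\tilde s')$, its \emph{targets} are the $J$ numbers $\tilde r+\gamma\max_{a'}y(\tilde s',j',a')$. The fraction of targets below $z$ is the random variable
\[
X_y(z)=\frac1J\,\#\Big\{j'\in[J-1]\;\Big|\;\tilde r+\gamma\max_{a'}y(\tilde s',j',a')<z\Big\}.
\]
It is left-continuous in $z$. Its right limit $X_y(z+)$ is the fraction of targets that are at most $z$.

For $T<\infty$, a \emph{table} is a sequence of real layers $(q_t)_{t\in[T]}$ with $q_0=0$ and $q_t(s,0,a)=0$. The remaining entries are \emph{free}. For $T=\infty$, a table is a single layer $q$ with $q(s,0,a)=0$, and both $q_t$ and $q_{t-1}$ stand for $q$. In a statement about an entry $(t,s,j,a)$, expectations are over $(\tilde r,\tilde s')\sim p_t(s,a)$. A table is a \emph{$\kappa$-fixed point} if every free entry satisfies
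\[
q_t(s,j,a)\in\argmin_x\sum_{j'\in[J-1]}\E\Big[\ell^\kappa_{j/J}\big(\tilde r+\gamma\max_{a'}q_{t-1}(\tilde s',j',a')-x\big)\Big].
\]
For $\kappa=0$ and $x=q_t(s,j,a)$, this condition reads
\begin{equation}\label{eq:fix}
\E[X_{q_{t-1}}(x)]\;\le\; j/J\;\le\;\E[X_{q_{t-1}}(x+)].
\end{equation}

\subsection{Tilted Quantiles}

We relax \eqref{eq:fix} by replacing the two means with exponential moments.

\begin{definition}\label{def:acc}
Let $T<\infty$, $\theta\in(0,1]$, and $\omega\ge0$. The \emph{tilted quantiles} of a free entry $(t,s,j,a)$ are
\[
z^-=\max\big\{z\mid\E\, e^{\theta X(z)}\le e^{\theta(j-1)/J}\big\},\qquad
z^+=\min\big\{z\mid\E\, e^{-\theta X(z+)}\le e^{-\theta(j+1)/J}\big\},
\]
where $X=X_{q_{t-1}}$. The table is \emph{$(\theta,\omega)$-accurate} if $z^--\omega\le q_t(s,j,a)\le z^++\omega$ for every free entry.
\end{definition}

Both extrema exist by one-sided continuity, and they lie in every closed interval that contains all possible targets. Jensen's inequality gives $\E[X(z^-)]<j/J<\E[X(z^++)]$. Hence a $0$-fixed point is $(\theta,0)$-accurate for every $\theta$.

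Algorithm~\ref{alg:pol} turns a table into a policy. It is the execution rule of \citet{hau24} with a tolerance $\omega$. The table need not be monotone in $j$.

\begin{algorithm}[ht]
\caption{Policy Execution with Tolerance}\label{alg:pol}
\KwIn{table $q$, state $s$, index $j$, tolerance $\omega$}
\For{$t=T,\dots,1$}{
Play $a\in\argmax_{a'}q_t(s,j,a')$ and observe $(r,s')$\;
$z'\gets(q_t(s,j,a)-\omega-r)/\gamma$\;
$j\gets\min\{j'\mid\max_{a'}q_{t-1}(s',j',a')\ge z'\}$, or $J-1$ if this set is empty\;
$s\gets s'$\;
}
\end{algorithm}

\begin{theorem}\label{thm:dp}
Let $q$ be $(\theta,\omega)$-accurate and put $e_t(\alpha)=\theta\alpha(1-\alpha)+6t/J$. For all $t\ge1$, $s$, $a$, and $\alpha\in[0,1)$, with $j=\lfloor\alpha J\rfloor$ and $e=e_t(\alpha)$,
\[
q^\star_t(s,\alpha-e,a)-t\omega\;\le\; q_t(s,j,a)\;\le\;\VaR^{\pi,s}_{\alpha+e}[\tilde G_t]+t\omega\;\le\; q^\star_t(s,\alpha+e,a)+t\omega ,
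\]
where $\pi$ is Algorithm~\ref{alg:pol} started at $(t,s,j)$ with first action $a$.
\end{theorem}

The term $\theta\alpha(1-\alpha)$ does not grow with $t$. Each step is allowed a level error of about $\theta$ times the variance of $X$, but exponential moments compose along a trajectory, so the tilt is paid for only once. This is what makes our dependence on the horizon optimal. The same argument quantifies the discretization error.

\begin{proposition}\label{prop:fix}
Let $q$ be a $0$-fixed point, $\alpha\in[0,1)$, and $j=\lfloor\alpha J\rfloor$. If $T<\infty$, the inequalities of Theorem~\ref{thm:dp} hold with $\omega=0$ and $e=7t/J$. If $T=\infty$, then for every integer $h\ge1$,
\[
q^\star_\infty(s,\alpha-7h/J,a)-\gamma^hH\;\le\; q(s,j,a)\;\le\; q^\star_\infty(s,\alpha+7h/J,a)+\gamma^hH .
\]
\end{proposition}

\section{Q-learning Algorithm and Analysis}\label{sec:ql}

We now analyze VaR-Q-learning, first asymptotically and then for a finite sample. The proofs are in Appendix~\ref{app:ql}.

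\subsection{Convergence without Smoothing}

Algorithm~\ref{alg:ql} is the update of \citet{hau24}. We allow $\kappa=0$ and $T=\infty$, and one transition may update several levels.

\begin{algorithm}[ht]
\caption{VaR-Q-learning}\label{alg:ql}
Start from the zero table\;
\For{$i=1,2,\dots$}{
Select $(t_i,s_i,a_i)$, levels $\mathcal J_i\subseteq\{1,\dots,J-1\}$, and a step size $\beta_i\ge0$\;
Observe $(r_i,s'_i)$, and simultaneously for all $j\in\mathcal J_i$ replace $x=q_{t_i}(s_i,j,a_i)$ by
$x+\frac{\beta_i}{J}\sum_{j'\in[J-1]}\psi^\kappa_{j/J}\big(r_i+\gamma\max_{a'}q_{t_i-1}(s'_i,j',a')-x\big)$\;
}
\end{algorithm}

For $\kappa=0$, the increment is $\beta_i\,(j/J-X_{q_{t_i-1}}(x))$. The following assumption is in force throughout this section.

\begin{assumption}
Let $\mathcal G_i$ be the history up to and including the selections of iteration $i$. Given $\mathcal G_i$, the transition $(r_i,s'_i)$ has law $p_{t_i}(s_i,a_i)$.
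\end{assumption}

\begin{theorem}\label{thm:as}
Let $\kappa\in[0,1]$ and $T\le\infty$. Suppose that, almost surely, the step sizes applied to each free entry have an infinite sum and a finite sum of squares. Then the tables of Algorithm~\ref{alg:ql} converge almost surely, and their possibly random limit is a $\kappa$-fixed point.
\end{theorem}

The case $\kappa>0$, $T<\infty$ is the theorem of \citet{hau24}. They introduced smoothing out of concern that the iterates could oscillate among multiple solutions. Theorem~\ref{thm:as} rules this out, and Proposition~\ref{prop:fix} relates the limit for $\kappa=0$ to $q^\star$.

\subsection{Finite-Sample Guarantees}

From now on, $\kappa=0$ and each transition updates all the levels $1,\dots,J-1$. Samples are grouped into \emph{rounds} $k=0,1,\dots$, and a round ends as soon as every pair $(s,a)$ has been sampled in it. The order and multiplicity of the pairs are otherwise arbitrary. With a generative model, which returns a transition for any requested $(t,s,a)$, a round takes $SA$ samples. The \emph{$(C,D)$-schedule} uses in round $k$ the step size
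\[
\beta^{(k)}=D\,\Big(1-\frac1{JC}\Big)^k .
\]

\begin{theorem}\label{thm:main}
Let $T<\infty$ and $\eta,\delta\in(0,1)$, and set $J=\lceil24T/\eps\rceil$, $\theta=\eps/(4\sigma)$, and $\omega=\eta/(2T)$. Given a budget $N$, take
\[
L\ge\log(2NJ/\delta),\qquad C=2+L/\theta,\qquad D=2T,\qquad K=\lceil JC\log(CD/\omega)\rceil .
\]
Train the layers $t=1,\dots,T$ in this order, each for $K$ rounds of a fresh $(C,D)$-schedule. With probability at least $1-\delta$, if training ends within $N$ samples, then
\begin{enumerate}
\item the final table is $(\theta,\omega)$-accurate, and
\item Algorithm~\ref{alg:pol} with $j=\lfloor(\alpha_0-\eps/2)J\rfloor$ is $(\eps,\eta)$-optimal from every initial state.
\end{enumerate}
With a generative model, $N$ and $L$ can be chosen so that training always ends within the budget and
\[
N=O\!\left(\frac{SAT^2\,(\alpha_0(1-\alpha_0)+\eps)}{\eps^2}\,\log^2\frac{2SAT}{\eps\eta\delta}\right),
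\]
where the implied constant is absolute.
\end{theorem}

For $T=\infty$, apply the theorem with horizon $h=\lceil H\log(2H/\eta)\rceil$ and tolerance $\eta/2$, and act arbitrarily after $h$ steps. Since $\gamma^hH\le\eta/2$ and rewards are non-negative, this gives an $(\eps,\eta)$-optimal policy from $\tilde O(SAH^2\sigma/\eps^2)$ samples.

The experiments of \citet{hau24} drop the time index, use geometric step sizes, and include $\kappa=0$. None of these choices is covered by their theorem. The next result covers all three, for suitable constants.

\begin{theorem}\label{thm:inf}
Let $T=\infty$, $J\ge2$, $\theta\in(0,1]$, $\delta\in(0,1)$, and $L\ge\log(2NJ/\delta)$. Run the $(C,D)$-schedule with $C=H(2+L/\theta)$ and $D=H$. With probability at least $1-\delta$, the following holds throughout the first $N$ samples. If $k$ rounds are complete, then for all $s$, $a$, $\alpha\in[0,1)$, and integers $h\ge1$,
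\[
q^\star_\infty(s,\alpha-e_h(\alpha),a)-\Delta\;\le\; q(s,\lfloor\alpha J\rfloor,a)\;\le\; q^\star_\infty(s,\alpha+e_h(\alpha),a)+\Delta,
\qquad \Delta=\gamma^hH+CHe^{-k/(JC)} .
\]
\end{theorem}

With $h$ as above, $J=\lceil12h/\eps\rceil$, and $\theta=\eps/(2\sigma)$, the errors at level $\alpha_0$ satisfy $e_h(\alpha_0)\le\eps$ and $\Delta\le\eta$ after $\tilde O(H^2\sigma/\eps^2)$ rounds.

\section{Minimax Sample Complexity}\label{sec:minimax}

In this section, we compare Theorem~\ref{thm:main} with what any algorithm can achieve. The proofs are in Appendix~\ref{app:minimax}.

\begin{theorem}\label{thm:lower}
Let $S,A\ge2$, $\alpha_0\le1/2$, and $\eps\le\alpha_0/512$. Let $M$ be an integer with $2\le M<T$ and $\gamma^M>\eta\ge0$. Consider an algorithm that makes at most $N$ adaptive queries to a generative model and must return an $(\eps,\eta)$-optimal policy with probability at least $3/4$.
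\begin{enumerate}
\item If $T<\infty$ and it succeeds on all MDPs, then $N\ge2^{-27}(S-1)A\,M(M-1)\,\alpha_0/\eps^2$.
\item If it succeeds on all stationary MDPs, then $N\ge2^{-27}(S-1)A\,M\,\alpha_0/\eps^2$.
\end{enumerate}
Both bounds hold even when the rewards are known and deterministic.
\end{theorem}

Take $\gamma=1$, $\eta<1$, and $M=T-1$. The first bound then matches Theorem~\ref{thm:main} up to logarithms, so VaR-Q-learning is minimax optimal, even among model-based methods. The second bound is smaller by a factor $T$. It is attained by storing the samples and reusing them in every layer.

\begin{theorem}\label{thm:fit}
Consider a stationary MDP with $T<\infty$ and deterministic rewards. Let $\hat p$ be the empirical model built from $n$ independent transitions per pair $(s,a)$, where $\delta\in(0,1)$ and
\[
n\ge2^{17}\,LT\Big(\frac{\sigma}{\eps^2}+\frac S\eps\Big),\qquad L=\log\frac{4SAT(Sn+1)}\delta .
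\]
Let $q$ be any $0$-fixed point for $\hat p$ with $J=\lceil896T/\eps\rceil$. Put $\hat z=\max_aq_T(s_0,\lfloor(\alpha_0-\eps/2)J\rfloor,a)$, and let $j_0$ be the least index with $\max_aq_T(s_0,j_0,a)\ge\hat z$. With probability at least $1-\delta$, Algorithm~\ref{alg:pol} with $j=j_0$ and $\omega=0$ is $(\eps,0)$-optimal.
\end{theorem}

Such a table is computed by backward induction, with one weighted quantile per entry. For stationary undiscounted MDPs with deterministic rewards, the minimax sample complexity is therefore $SAT\alpha_0/\eps^2$ up to logarithms, provided $\alpha_0\le1/2$ and $\eps\le\alpha_0/\max\{S,512\}$.

\section{Related Work and Discussion}\label{sec:related}

The update, the discretization, and the execution rule are due to \citet{hau24}, who build on \citet{li22} and \citet{hau23}. \citet{ld26} extend the nested recursion to random rewards and infinite horizons, and they prove that a smoothed expected update is a contraction. Those results concern operators, whereas ours concern the sampled iteration.

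With one action, Algorithm~\ref{alg:ql} is a variant of quantile temporal-difference learning \citep{dabney18}. \citet{rowland24} use differential inclusions to prove that this method approaches its set of fixed points. Theorem~\ref{thm:as} covers control and gives convergence to a single point, although it needs square-summable steps, which they do not. The closest finite-sample result is that of \citet{cheng26}. It gives last-iterate rates for synchronous policy evaluation under positive Lipschitz reward densities, and it also exploits monotonicity and the small variance at extreme levels. \citet{cz26} study a model-based estimator, again with densities. These works bound Wasserstein errors, so their results neither contain ours nor follow from them. Their assumptions exclude deterministic rewards.

For quantile control, \citet{av25,av26} give model-based regret bounds. The first bound is exponential in the horizon. The second has a term exponential in the inverse width of a plateau of the quantile function, and it comes with a lower bound in terms of that width. These works address exploration, which we do not. \citet{cl26} bound the sample complexity of other static risk measures under Lipschitz conditions.

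Several of our tools are adapted from elsewhere. Estimating one quantile up to an error in the level, at a cost logarithmic in the resolution, is familiar from noisy binary search \citep{kk07,mn21}. Geometric steps for subgradient methods appear in \citet{goffin77}, monotone envelopes for Q-learning in \citet{tsi94}, and exponential drift bounds in \citet{hajek82}. Theorem~\ref{thm:dp} rests on the time consistency of exponential utility \citep{hm72}, which plays the role of the total variance argument of \citet{azar13}. The lower bound uses a standard change of measure, as in \citet{dom21}. The Hellinger step in the proof of Theorem~\ref{thm:fit} is of the kind used by \citet{foster21}.

Some questions remain open. On stationary MDPs, our model-free bound exceeds the lower bound by a factor of the horizon, and Theorem~\ref{thm:fit} closes this gap only for small $\eps$. Theorem~\ref{thm:inf} bounds values only, so our infinite-horizon policy uses a time-indexed table. We do not treat continuous state or action spaces.

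\begin{thebibliography}{99}\small
\bibitem[Alipour-Vaezi et al.(2025)]{av25} Alipour-Vaezi, M., et al. (2025). Optimistic reinforcement learning with quantile objectives. arXiv:2511.09652.
\bibitem[Alipour-Vaezi et al.(2026)]{av26} Alipour-Vaezi, M., Zhong, H., and Khodadadian, S. (2026). Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227.
\bibitem[Azar et al.(2013)]{azar13} Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91.
\bibitem[Ch\'avez and Li(2026)]{cl26} Ch\'avez, C. and Li, Y. (2026). Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795.
\bibitem[Cheng et al.(2026)]{cheng26} Cheng, Z., Li, X., Peng, Y., and Zhang, Z. (2026). A finite-sample analysis of quantile temporal-difference learning. arXiv:2608.27313.
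\bibitem[Cheng and Zhang(2026)]{cz26} Cheng, Z. and Zhang, Z. (2026). Near minimax rates for quantile distributional reinforcement learning. arXiv:2610.29595.
\bibitem[Cover and Thomas(2006)]{ct06} Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd edition. Wiley.
\bibitem[Dabney et al.(2018)]{dabney18} Dabney, W., Rowland, M., Bellemare, M. G., and Munos, R. (2018). Distributional reinforcement learning with quantile regression. \emph{AAAI}.
\bibitem[Domingues et al.(2021)]{dom21} Domingues, O. D., M\'enard, P., Kaufmann, E., and Valko, M. (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}.
\bibitem[Foster et al.(2021)]{foster21} Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
\bibitem[Goffin(1977)]{goffin77} Goffin, J.-L. (1977). On convergence rates of subgradient optimization methods. \emph{Mathematical Programming}, 13.
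\bibitem[Hajek(1982)]{hajek82} Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14.
\bibitem[Hau et al.(2023)]{hau23} Hau, J. L., Delage, E., Ghavamzadeh, M., and Petrik, M. (2023). On dynamic programming decompositions of static risk measures in Markov decision processes. \emph{NeurIPS}.
\bibitem[Hau et al.(2024)]{hau24} Hau, J. L., Delage, E., Derman, E., Ghavamzadeh, M., and Petrik, M. (2024). Q-learning for quantile MDPs: A decomposition, performance, and convergence analysis. arXiv:2410.24128.
\bibitem[Howard and Matheson(1972)]{hm72} Howard, R. A. and Matheson, J. E. (1972). Risk-sensitive Markov decision processes. \emph{Management Science}, 18.
\bibitem[Karp and Kleinberg(2007)]{kk07} Karp, R. M. and Kleinberg, R. (2007). Noisy binary search and its applications. \emph{SODA}.
\bibitem[Koenker and Bassett(1978)]{kb78} Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica}, 46.
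\bibitem[Li et al.(2022)]{li22} Li, X., Zhong, H., and Brandeau, M. L. (2022). Quantile Markov decision processes. \emph{Operations Research}, 70.
\bibitem[Luo and Delage(2026)]{ld26} Luo, Y. and Delage, E. (2026). Boosting CVaR policy optimization with quantile gradients. arXiv:2601.22100.
\bibitem[Meister and Nietert(2021)]{mn21} Meister, M. and Nietert, S. (2021). Learning with comparison feedback: Online estimation of sample statistics. arXiv:2101.04176.
\bibitem[Rowland et al.(2024)]{rowland24} Rowland, M., et al. (2024). An analysis of quantile temporal-difference learning. \emph{Journal of Machine Learning Research}, 25.
\bibitem[Tsitsiklis(1994)]{tsi94} Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16.
\bibitem[Wu and Lin(1999)]{wl99} Wu, C. and Lin, Y. (1999). Minimizing risk models in Markov decision processes with policies depending on target values. \emph{Journal of Mathematical Analysis and Applications}, 231.
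\bibitem[Xia and Pan(2025)]{xp25} Xia, L. and Pan, J. (2025). Markov decision processes with value-at-risk criterion. arXiv:2507.22355.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:prel}}\label{app:prel}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
Expectations of bounded functions and finite minima preserve monotonicity and left-continuity. The event $\tilde G_t<z$ occurs exactly when the return after the first transition is below $(z-\tilde r)/\gamma$. By induction, every policy starting with $a$ has $\PP[\tilde G_t<z]\ge F_t(s,z,a)$. Equality holds for the policy that updates the threshold in this way and then plays the first minimizing action.

If $F_t(s,z,a)\le\alpha$, that policy has $\VaR_\alpha\ge z$. Conversely, if $z\le q^\star_t(s,\alpha,a)$, then every $z''<z$ is below the VaR of some policy starting with $a$, so $F_t(s,z'',a)\le\alpha$. Left-continuity gives $F_t(s,z,a)\le\alpha$. Optimizing over $a$ gives the second equivalence.
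\end{proof}

\section{Proofs of Section~\ref{sec:dp}}\label{app:dp}

\subsection{Barrier Layers}

For $\nu=\pm\theta$, let $\phi_\nu(x)=(e^{\nu x}-1)/(e^\nu-1)$. This function is increasing on $\mathbb R$ and fixes $0$ and $1$. Its inverse $g_\nu$ on $[0,1]$ satisfies $e^{\nu g_\nu(u)}=1+u(e^\nu-1)$, which is affine in $u$. Writing $\tilde z'=(z-\tilde r)/\gamma$, we therefore have
\begin{equation}\label{eq:tower}
\E\exp\big(\nu\, g_\nu(F_{t-1}(\tilde s',\tilde z'))\big)=\exp\big(\nu\, g_\nu(F_t(s,z,a))\big).
\end{equation}
The same identity holds for the right limits in $z$. Define the extended-real layers
\[
W_t(s,j,a)=q^\star_t\Big(s,\phi_\theta\big(\tfrac{j-2t}J\big),a\Big),\qquad
U_t(s,j,a)=q^\star_t\Big(s,\phi_{-\theta}\big(\tfrac{j+t}J\big),a\Big).
\]
Then $W_0=U_0=0$. The value $W_t$ is finite if $j\ge2t$ and is $-\infty$ otherwise. The value $U_t$ is finite if $j+t<J$ and is $\infty$ otherwise.

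\begin{lemma}\label{lem:bar}
Let $t\ge1$ and $b=(s,j,a)$.
\begin{enumerate}
\item If $j\ge2t$, then $\E\exp\big(\theta X_{W_{t-1}}(W_t(b))\big)\le e^{\theta(j-1)/J}$.
\item If $j+t<J$, then $\E\exp\big(-\theta X_{U_{t-1}}(U_t(b)+)\big)\le e^{-\theta(j+1)/J}$.
\item If $j=\lfloor\alpha J\rfloor$, then $\phi_\theta(\frac{j-2t}J)\ge\alpha-e_t(\alpha)$ and $\phi_{-\theta}(\frac{j+t}J)\le\alpha+e_t(\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $z=W_t(b)$. By \eqref{eq:dual}, an index $j'$ is counted in $X_{W_{t-1}}(z)$ exactly when $F_{t-1}(\tilde s',\tilde z')>\phi_\theta((j'-2t+2)/J)$. This means $j'<Jg_\theta(F_{t-1}(\tilde s',\tilde z'))+2t-2$, and hence
\[
X_{W_{t-1}}(z)\le g_\theta(F_{t-1}(\tilde s',\tilde z'))+(2t-1)/J .
\]
Also $g_\theta(F_t(s,z,a))\le(j-2t)/J$ by \eqref{eq:dual}. Now apply \eqref{eq:tower}.

(2) Let $z=U_t(b)$. By \eqref{eq:dual}, $v^\star_{t-1}(\tilde s',u)\le\tilde z'$ whenever $u<F_{t-1}(\tilde s',\tilde z'+)$. So every $j'<Jg_{-\theta}(F_{t-1}(\tilde s',\tilde z'+))-t+1$ is counted in $X_{U_{t-1}}(z+)$. This cutoff is at most $J$, and hence
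\[
X_{U_{t-1}}(z+)\ge g_{-\theta}(F_{t-1}(\tilde s',\tilde z'+))-(t-1)/J .
\]
Applying \eqref{eq:dual} to the points above $z$ gives $g_{-\theta}(F_t(s,z+,a))\ge(j+t)/J$. Now apply \eqref{eq:tower}.

(3) The derivatives of $\phi_\theta$ on $(-\infty,1]$ and of $\phi_{-\theta}$ on $[0,\infty)$ are at most $\theta/(1-e^{-\theta})\le2$. Thus $|\phi''_{\pm\theta}|\le2\theta$ on $[0,1]$, and the error bound for linear interpolation gives $|\phi_{\pm\theta}(\alpha)-\alpha|\le\theta\alpha(1-\alpha)$. Finally, $(j-2t)/J\ge\alpha-3t/J$ and $(j+t)/J\le\alpha+t/J$.
\end{proof}

For $T=\infty$, define $W=\max_{h\ge0}W_h$ and $U=\min_{h\ge0}(U_h+\gamma^hH)$. Both extrema are attained, both layers take values in $[0,H]$, and $W(s,0,a)=0$. For $j=\lfloor\alpha J\rfloor$ and $h\ge1$, Lemma~\ref{lem:bar}(3) gives
\begin{equation}\label{eq:WU}
W(s,j,a)\ge q^\star_\infty(s,\alpha-e_h(\alpha),a)-\gamma^hH,\qquad
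U(s,j,a)\le q^\star_\infty(s,\alpha+e_h(\alpha),a)+\gamma^hH .
\end{equation}

\begin{lemma}\label{lem:barinf}
Let $T=\infty$ and $b=(s,j,a)$ with $j\ge1$. Then
\[
\E\, e^{\theta X_W(W(b))}\le e^{\theta(j-1)/J},\qquad \E\, e^{-\theta X_U(U(b)+)}\le e^{-\theta(j+1)/J}.
\]
Moreover, for every layer $y$, every $\Delta\ge0$, and every transition,
\begin{equation}\label{eq:mono}
\begin{aligned}
y\ge W-\Delta,\quad x<W(b)-\gamma\Delta&\implies X_y(x+)\le X_W(W(b)),\\
y\le U+\Delta,\quad x>U(b)+\gamma\Delta&\implies X_y(x)\ge X_U(U(b)+).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Let $h$ attain the maximum in $W(b)$. If $h=0$, then $X_W(W(b))=X_W(0)=0$. Otherwise, $W\ge W_{h-1}$ gives $X_W(W(b))\le X_{W_{h-1}}(W_h(b))$, and Lemma~\ref{lem:bar}(1) applies.

Let $h$ attain the minimum in $U(b)$. If $h=0$, then $X_U(U(b)+)=X_U(H+)=1$. Otherwise, $U\le U_{h-1}+\gamma^{h-1}H$ gives $X_U(U(b)+)\ge X_{U_{h-1}}(U_h(b)+)$, and Lemma~\ref{lem:bar}(2) applies.

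Finally, \eqref{eq:mono} holds because targets are monotone in the layer and shift by $\gamma\Delta$ when the layer shifts by $\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dp}}

\begin{proof}
\textbf{Step 1: Lower bound.} We show by induction that $q_t\ge W_t-t\omega$. This is clear when $t=0$ or $j<2t$. Otherwise, the inductive hypothesis and $\gamma\le1$ give
\[
X_{q_{t-1}}\big(W_t(b)-(t-1)\omega\big)\le X_{W_{t-1}}(W_t(b)).
\]
By Lemma~\ref{lem:bar}(1), $z^-\ge W_t(b)-(t-1)\omega$, and accuracy completes the induction. Lemma~\ref{lem:bar}(3) now yields the first inequality of the theorem.

\textbf{Step 2: Performance of the policy.} Let $I$ be the indicator of $\tilde G_t<q_t(s,j,a)-t\omega$ under $\pi$. We show by induction on $t$ that, for all $(s,j,a)$,
\begin{equation}\label{eq:pol}
\E^\pi[e^{-\theta I}]\ge e^{-\theta(j+t)/J}.
\end{equation}
If $t=0$ or $j=0$, then $q_t(s,j,a)=0$ and so $I=0$. Otherwise, let $z=q_t(s,j,a)-\omega$ and $X=X_{q_{t-1}}$, and condition on the first transition.

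Suppose the set in Algorithm~\ref{alg:pol} has a least element $j'$. All smaller indices are counted in $X(z)$, so $j'/J\le X(z)$. If $I=1$, the remaining return is below
\[
\tilde z'-(t-1)\omega/\gamma\;\le\;\max_{a'}q_{t-1}(\tilde s',j',a')-(t-1)\omega .
\]
By induction, the conditional mean of $e^{-\theta I}$ is at least $e^{-\theta X(z)-\theta(t-1)/J}$. If the set is empty, then $X(z)=1$ and the same bound is trivial.

Since $z\le z^+$, every $z''<z$ satisfies $\E\,e^{-\theta X(z''+)}>e^{-\theta(j+1)/J}$. Letting $z''\uparrow z$ gives $\E\,e^{-\theta X(z)}\ge e^{-\theta(j+1)/J}$, which proves \eqref{eq:pol}.

Inequality \eqref{eq:pol} says that $\PP^\pi[I=1]\le\phi_{-\theta}((j+t)/J)$. By Lemma~\ref{lem:bar}(3), this is at most $\alpha+e_t(\alpha)$, which is the second inequality of the theorem. The third is the definition of $q^\star_t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fix}}

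\begin{proof}
Take $\theta=1/J$, so that $e_t(\alpha)\le7t/J$. For $T<\infty$, apply Theorem~\ref{thm:dp}.

For $T=\infty$, suppose that $\Delta=\max(q-U)>0$ is attained at $b$. Then $b$ is free and $q(b)>U(b)+\gamma\Delta$. By \eqref{eq:fix}, Lemma~\ref{lem:barinf}, and Jensen's inequality,
\[
j/J\ge\E[X_q(q(b))]\ge\E[X_U(U(b)+)]\ge(j+1)/J ,
\]
a contradiction. Likewise, $\max(W-q)>0$ would give $j/J\le\E[X_q(q(b)+)]\le(j-1)/J$. Hence $W\le q\le U$, and \eqref{eq:WU} concludes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:ql}}\label{app:ql}

\subsection{Proof of Theorem~\ref{thm:as}}

\begin{proof}
\textbf{Step 1: Boundedness.} Almost surely, the applied step sizes are eventually at most $1$. For $\beta\le1$, the number $x+\beta\psi^\kappa_\alpha(y-x)$ lies in $[x,y+1]$ if $y\ge x$ and in $[y-1,x]$ otherwise. An updated entry is an average of such numbers, so its absolute value is at most $\max\{|x|,\,2+\gamma\|q_{t-1}\|_\infty\}$. Thus the iterates are almost surely bounded, by induction on $t$ if $T<\infty$ and because $\gamma<1$ if $T=\infty$.

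\textbf{Step 2: The noise is summable.} Fix a free entry $(t,s,j,a)$. Let $x_i$ be its value before iteration $i$, and let $\lambda_i$ be the step size applied to it, which is zero if it is not updated. Let $Y_i$ be its target under the current table, for a fresh transition and a uniform index $j'$. The function $d_i(x)=\E[\psi^\kappa_{j/J}(Y_i-x)]$, with the table held fixed, is non-increasing, and
\[
x_{i+1}=x_i+\lambda_id_i(x_i)+\zeta_i,\qquad\E[\zeta_i\mid\mathcal G_i]=0 .
\]
Here $|\zeta_i|\le c_i=4\lambda_i(1+\|q\|_\infty)$, where $q$ is the current table. The bound $c_i$ is $\mathcal G_i$-measurable and $\sum_ic_i^2<\infty$ almost surely. Stopping $\sum_i\zeta_i$ just before $\sum_ic_i^2$ exceeds a given integer yields an $L^2$-bounded martingale. Hence $\sum_i\zeta_i$ converges almost surely. Also $x_{i+1}-x_i\to0$. Fix a sample path on which all of this holds for every entry.

\textbf{Step 3: Convergence.} Call $\limsup x_i-\liminf x_i$ the oscillation of the entry, and let $o$ be the largest oscillation in layer $t-1$. We claim that the oscillation of $x_i$ is at most $\gamma o$. If not, choose $y_1,y_2$ with
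\[
\liminf x_i<y_1<y_2<\limsup x_i,\qquad y_2-y_1>\gamma o .
\]
For all large $i$ and $i'$, we have $Y_i-Y_{i'}\le y_2-y_1$ for every transition and every $j'$. Therefore $d_i(y_2)\le d_{i'}(y_1)$. So either $d_i(y_2)\le0$ for all large $i$, or $d_i(y_1)>0$ for all large $i$.

In the first case, take a large $i$ with $x_i\ge y_2$, and let $u<i$ be the last index with $x_u<y_2$. The drift is non-positive at the indices strictly between $u$ and $i$, so
\[
x_i\le y_2+|x_{u+1}-x_u|+\sum_{u<l<i}\zeta_l .
\]
Since $\liminf x_i<y_2$, we have $u\to\infty$ as $i\to\infty$. Thus $\limsup x_i\le y_2$, a contradiction. The second case gives $\liminf x_i\ge y_1$ in the same way, and the claim follows.

All oscillations therefore vanish, by induction from $q_0=0$ if $T<\infty$ and because $\gamma<1$ if $T=\infty$.

\textbf{Step 4: The limit is a fixed point.} Define $x_\infty$, $Y_\infty$, and $d_\infty$ from the limit table. If $x<x_\infty$, then eventually $Y_i-x_i\le Y_\infty-x$ for every transition and every $j'$, so $d_i(x_i)\le d_\infty(x)$. Since $\sum_i\lambda_i=\infty$ and $x_i$ converges, this forces $d_\infty(x)\ge0$. Similarly, $d_\infty(x)\le0$ for $x>x_\infty$. As $-d_\infty(x)$ is a subgradient of the convex function $x\mapsto\E[\ell^\kappa_{j/J}(Y_\infty-x)]$, the point $x_\infty$ minimizes that function.
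\end{proof}

\subsection{Tracking a Barrier}

The next two lemmas serve both finite-sample theorems. The first controls the noise, and the second is deterministic.

\begin{lemma}\label{lem:noise}
Let $L\ge\log(2NJ/\delta)$, and suppose that the step sizes used for each $(t,s,a)$ are positive and non-increasing. For each $i\le N$, level $j$, and sign $\pm$, let $\xi^{j,\pm}_i$ be $\mathcal G_{i+1}$-measurable with $\E[\exp(\theta\xi^{j,\pm}_i)\mid\mathcal G_i]\le1$. With probability at least $1-\delta$, for all $i\le i'\le N$, all $j$, and both signs,
\[
\sum_{l=i}^{i'}\one\{(t_l,s_l,a_l)=(t_i,s_i,a_i)\}\,\beta_l\,\xi^{j,\pm}_l\;\le\;\beta_iL/\theta .
\]
\end{lemma}

\begin{proof}
Fix $i$, $j$, and the sign. For $l\ge i$, let $c_l$ be the indicator above times $\beta_l/\beta_i$. It lies in $[0,1]$ and is $\mathcal G_l$-measurable, so Jensen's inequality gives $\E[e^{\theta c_l\xi_l}\mid\mathcal G_l]\le1$. Hence $\exp(\theta\sum_{l=i}^{i'}c_l\xi_l)$ is a non-negative supermartingale in $i'$ started at $1$. By the maximal inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$. Take a union bound over the at most $2NJ$ choices.
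\end{proof}

\begin{lemma}\label{lem:track}
Let $\rho\in[0,1)$ satisfy $(1-\rho)C\ge2+L/\theta$. Let $k_1=0$ and $k_{l+1}\in\{k_l,k_l+1\}$, and put $\lambda_l=\beta^{(k_l)}$. Suppose that real numbers $x_1,\dots,x_{w+1}$ and $\xi_1,\dots,\xi_w$ satisfy
\begin{enumerate}
\item $x_1\le D$, and $x_{l+1}\le x_l+\lambda_l$ for all $l$;
\item $x_{l+1}\le x_l+\lambda_l(\xi_l-1/J)$ whenever $x_l>\rho C\lambda_l$;
\item $\sum_{l=u}^w\lambda_l\xi_l\le\lambda_uL/\theta$ for all $u\le w$.
\end{enumerate}
Then $x_{w+1}\le C\beta^{(k_w+1)}$.
\end{lemma}

\begin{proof}
Let $u\le w$ be the last index with $x_u\le\rho C\lambda_u$. Then $x_{u+1}\le(\rho C+1)\lambda_u$, and (2) applies at all later indices. Using (3) and $\lambda_{u+1}\le\lambda_u$,
\[
x_{w+1}\le(\rho C+1+L/\theta)\lambda_u-\frac1J\sum_{l=u+1}^w\lambda_l\;\le\; C\lambda_u-\frac1J\sum_{l=u}^w\lambda_l .
\]
If there is no such index, the rightmost bound holds with $u=1$, because $x_1\le D=\lambda_1$. The last sum contains each of $\beta^{(k_u)},\dots,\beta^{(k_w)}$ at least once. Since $\beta^{(k)}/J=C(\beta^{(k)}-\beta^{(k+1)})$, telescoping gives the result.
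\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Step 1: Accuracy.} Layer $t-1$ is frozen while layer $t$ is trained. The tilted quantiles $z^\pm$ of each entry of layer $t$ are therefore determined when its training starts. For a transition that updates the entry, set
\[
\xi^{j,+}=\frac{j+1}J-X_{q_{t-1}}(z^++),\qquad \xi^{j,-}=X_{q_{t-1}}(z^-)-\frac{j-1}J ,
\]
and set $\xi^{j,\pm}=0$ once training has ended. By Definition~\ref{def:acc}, Lemma~\ref{lem:noise} applies. We work on its event and assume that training ends within $N$ samples.

Suppose inductively that layer $t-1$ takes values in $[-(t-1),2(t-1)]$. Then the targets, and hence $z^\pm$, lie in $[-(t-1),2t-1]\subseteq[-D,D]$. Follow one entry through its successive updates, and let $q$ denote its current value. Each update changes $q$ by $\beta\,(j/J-X_{q_{t-1}}(q))$, which is at most $\beta$ in absolute value.

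If $q>z^+$, then $X_{q_{t-1}}(q)\ge X_{q_{t-1}}(z^++)$, so $q-z^+$ grows by at most $\beta(\xi^{j,+}-1/J)$. If $q<z^-$, then $X_{q_{t-1}}(q)\le X_{q_{t-1}}(z^-)$, so $z^--q$ grows by at most $\beta(\xi^{j,-}-1/J)$. Lemma~\ref{lem:track} with $\rho=0$ thus applies to both differences. After $K$ rounds, both are at most
\[
C\beta^{(K)}\le CDe^{-K/(JC)}\le\omega .
\]
Since $\omega\le1$, layer $t$ takes values in $[-t,2t]$. This completes the induction and proves accuracy.

\textbf{Step 2: The policy.} For $\alpha=\alpha_0-\eps/2$, we have $e_T(\alpha)\le\theta\sigma+6T/J\le\eps/2$. Theorem~\ref{thm:dp} gives
\[
\VaR^{\pi,s_0}_{\alpha_0}[\tilde G_T]\ge\max_aq_T(s_0,j,a)-T\omega\ge v^\star_T(s_0,\alpha_0-\eps)-2T\omega ,
\]
and $2T\omega=\eta$.

\textbf{Step 3: Sample size.} With a generative model, training uses $N=SATK$ samples. For $L\ge1$, we have $C\le3L/\theta$ and
\[
K\le2JC\log(CD/\omega)\le18JL^2D/(\theta^2\omega).
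\]
Hence $2NJ/\delta\le xL^2$, where $x=36SATJ^2D/(\theta^2\omega\delta)$. The choice $L=3\log x$ satisfies $e^L\ge xL^2$, as required. Since $\theta\ge\eps/5$, both $L$ and $\log(CD/\omega)$ are $O(\log\frac{2SAT}{\eps\eta\delta})$. Substituting $J=O(T/\eps)$ and $C\le12L\sigma/\eps$ into $N\le2SATJC\log(CD/\omega)$ gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inf}}

\begin{proof}
For a transition that updates $b=(s,j,a)$, set
\[
\xi^{j,+}=\frac{j+1}J-X_U(U(b)+),\qquad\xi^{j,-}=X_W(W(b))-\frac{j-1}J .
\]
These variables do not involve the current table. By Lemma~\ref{lem:barinf}, Lemma~\ref{lem:noise} applies, and we work on its event. We show by induction on the number of samples that
\begin{equation}\label{eq:inv}
W-C\beta^{(k)}\le q\le U+C\beta^{(k)},
\end{equation}
where $k$ is the number of completed rounds. This holds initially, and it always holds for entries with $j=0$.

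Suppose that \eqref{eq:inv} held before each sample so far, and fix a free entry $b$. If $b$ has not been updated, then $k=0$ and there is nothing to prove. Otherwise, consider the differences $q(b)-U(b)$ and $W(b)-q(b)$ along the updates of $b$. Both start at most at $H=D$. By \eqref{eq:mono} with $\Delta=C\lambda_l$, both satisfy condition (2) of Lemma~\ref{lem:track} with $\rho=\gamma$. Both are therefore at most $C\beta^{(k_w+1)}$, where $k_w$ is the round of the latest update of $b$. Round $k_w+1$ cannot end before $b$ is updated again, so $k\le k_w+1$ and \eqref{eq:inv} persists.

Combining \eqref{eq:inv} with \eqref{eq:WU} and $\beta^{(k)}\le He^{-k/(JC)}$ proves the theorem.
\end{proof}

\section{Proofs of Section~\ref{sec:minimax}}\label{app:minimax}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\textbf{Step 1: The instances.} There is one absorbing state with reward $0$. The other $S-1$ states, including $s_0$, are \emph{live} and have reward $1$. Define $\lambda$ and $d$ by
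\[
(1-\lambda)^M=1-\alpha_0+\eps,\qquad d=256\eps/M .
\]
Then $\alpha_0/(2M)\le\lambda\le1/2$ and $(1-\lambda-d)^M\ge1/2-Md\ge1/4$.

At step $k=0,1,\dots$, each live state $s$ has one good action $a^\star(k,s)$. It leads to absorption with probability $\lambda$, and every other action does so with probability $\lambda+d$. If there is no absorption, the next state is uniform over the live states.

For claim (1), a \emph{block} is a pair $(k,s)$ with $1\le k<M$ and $s$ live, and the good actions at the other steps are fixed. For claim (2), $a^\star(k,s)$ does not depend on $k$ and a block is a live state. The number of blocks is $B=(S-1)(M-1)$ or $B=S-1$, respectively. Draw the good actions of the blocks independently and uniformly.

\textbf{Step 2: A good policy reveals most good actions.} Let $z=\sum_{k=0}^M\gamma^k$. The return is at least $z$ if the state at step $M$ is live, and it is below $z-\eta$ otherwise. Playing $a^\star$ shows that $v^\star_T(s_0,\alpha_0-\eps)\ge z$. An $(\eps,\eta)$-optimal policy $\pi$ is therefore live at step $M$ with probability at least $1-\alpha_0$.

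Let $u_k$ be the probability that $\pi$ is live at step $k$, and let $w_k$ be the probability that it is live and plays a bad action there. Then $u_{k+1}=(1-\lambda)u_k-dw_k$, so
\[
\eps\ge(1-\lambda)^M-u_M=d\sum_{k<M}(1-\lambda)^{M-1-k}w_k\ge\frac d2\sum_{k<M}w_k .
\]
Let $w^0_k$ be the probability of a bad action at step $k$ when $\pi$ runs in the reference model that has no absorption. Comparing the probabilities of live histories gives $w_k\ge w^0_k/4$. Thus $\sum_{k<M}w^0_k\le8\eps/d\le(M-1)/16$.

For a block $(k,s)$, guess its good action by sampling the action of $\pi$ at step $k$ in the reference model, conditionally on the state being $s$. For a block $s$, first draw $k$ uniformly from $\{1,\dots,M-1\}$. The guesses depend only on $\pi$. States at steps $k\ge1$ are uniform in the reference model, so an $(\eps,\eta)$-optimal $\pi$ gives an expected fraction of wrong guesses of at most $1/16$. Overall, the expected fraction of correct guesses is at least $\frac34\cdot\frac{15}{16}=\frac{45}{64}$.

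\textbf{Step 3: Change of measure.} Let $n_0=16N/B$. At most a fraction $1/16$ of the blocks receive more than $n_0$ queries. So some block is guessed correctly and receives at most $n_0$ queries with probability at least $41/64>5/8$. Fix the good actions of the other blocks so that this remains true. Abort the algorithm, with no guess, if it is about to exceed $n_0$ queries in this block.

Let $P_a$ be the law of the resulting run when $a$ is the good action of the block, and let $P_0$ be its law when the block has no good action. A query that distinguishes $P_0$ from $P_a$ has divergence at most $d^2/(\lambda(1-\lambda))\le2^{18}\eps^2/(M\alpha_0)$. By the chain rule, $\sum_a\KL(P_0\|P_a)\le2^{18}n_0\eps^2/(M\alpha_0)$. The inequalities of Pinsker and Jensen give
\[
\frac58\le\frac1A\sum_aP_a[\text{guess}=a]\le\frac1A+\sqrt{\frac{2^{17}n_0\eps^2}{AM\alpha_0}} .
\]
Since $A\ge2$, we get $n_0\ge2^{-23}AM\alpha_0/\eps^2$. Both claims follow from $N=Bn_0/16$.
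\end{proof}

\subsection{Proof of Theorem~\ref{thm:fit}}

\begin{proof}
Hats denote quantities of the empirical model. Put $u=\eps/128$, $\theta=u/\sigma\le1/128$, and $m=8L/(\theta n)$. The choices of $n$ and $J$ ensure that $Tm$, $2TSL/n$, and $7T/J$ are all at most $u$.

\textbf{Step 1: Concentration.} Fix $(s,a)$ and a function $f$ of the next state with values in $[0,1]$ and true mean $\mu$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we have $\E\exp(\pm\frac\theta2(f-\mu)-\frac{\theta^2}4(f-\mu)^2)\le1$. By Markov's inequality, with probability at least $1-2e^{-L}$,
\[
|\hat\E[f-\mu]|\le\tfrac\theta2\hat\E[(f-\mu)^2]+2L/(\theta n).
\]
For fixed $(t,s,a)$, the functions $f=F_{t-1}(\cdot,(z-r(s,a))/\gamma)$ are pointwise non-decreasing in $z$. Rounding them down to multiples of $1/n$ thus leaves at most $Sn+1$ distinct functions. Rounding changes $f-\mu$ by at most $1/n$ and its square by at most $2/n$. By a union bound, with probability at least $1-\delta/2$, for all $t,s,a,z$,
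\begin{equation}\label{eq:conc}
|\hat\E[f-\mu]|\le\tfrac\theta2\hat\E[(f-\mu)^2]+\tfrac m2,\qquad\mu=F_t(s,z,a).
\end{equation}
The method of types gives $\PP[\KL(\hat p(s,a)\|p(s,a))>x]\le(n+1)^Se^{-nx}$ \citep[Thm.~11.2.1]{ct06}. So with probability at least $1-\delta/2$, all these divergences are at most $2SL/n$. We work on both events. Steps 2 and 3 then hold for all thresholds and policies at once, including those that depend on the data.

\textbf{Step 2: Comparing the models.} Let $\Phi_\pm(x)=x\pm\theta x(1-x)$. These functions fix $0$ and $1$, and their derivatives on $[0,1]$ lie in $[1/2,2]$. Expanding them around $\mu$ and using \eqref{eq:conc} gives
\begin{equation}\label{eq:Phi}
\hat\E[\Phi_+(f)]\le\Phi_+(\mu)+m,\qquad\hat\E[\Phi_-(f)]\ge\Phi_-(\mu)-m .
\end{equation}
Fix $z$, and write $F(z)=F_T(s_0,z)$ and $\hat F(z)=\hat F_T(s_0,z)$. Along a trajectory, let $z_0=z$ and $z_{k+1}=(z_k-r(s_k,a_k))/\gamma$, and define
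\[
\Gamma_k=F_{T-k}(s_k,z_k,a_k)-F_{T-k}(s_k,z_k)\ge0,\qquad\Gamma=\sum_{k<T}\Gamma_k .
\]
Since $F_0(s_T,z_T)=\one\{\tilde G_T<z\}$, telescoping in the true model gives
\begin{equation}\label{eq:gap}
\PP^\pi[\tilde G_T<z]=F(z)+\E^\pi[\Gamma].
\end{equation}
Now telescope \eqref{eq:Phi} in the empirical model. Using the first inequality along a policy with $\Gamma=0$, and the second along any policy $\pi$, we obtain
\begin{equation}\label{eq:emp}
\hat F(z)\le\Phi_+(F(z))+u,\qquad
\hat\PP^\pi[\tilde G_T<z]\ge\Phi_-(F(z))+\tfrac12\hat\E^\pi[\Gamma]-u .
\end{equation}

\textbf{Step 3: Transferring $\Gamma$.} Let $\bar\Gamma=\min\{\Gamma,1\}$, and let $\tau$ be the first $k$ with $\Gamma_0+\dots+\Gamma_k\ge1$, if there is one. The terms before $\tau$ sum to at most $\bar\Gamma$. As in \eqref{eq:gap}, the terms from $\tau$ onward have conditional mean at most $1$. Hence $\E^\pi[\Gamma]\le\E^\pi[\bar\Gamma]+\PP^\pi[\Gamma\ge1]\le2\E^\pi[\bar\Gamma]$.

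The trajectory probabilities $P$ and $\hat P$ under $\pi$ satisfy $P\le2\hat P+2(\sqrt P-\sqrt{\hat P})^2$. By the chain rule, $\sum(\sqrt P-\sqrt{\hat P})^2\le\KL(\hat P\|P)\le2TSL/n\le u$. Therefore
\begin{equation}\label{eq:transfer}
\E^\pi[\Gamma]\le4\hat\E^\pi[\Gamma]+4u .
\end{equation}

\textbf{Step 4: Conclusion.} Let $\pi$ be the policy of the theorem and $\alpha_1=\alpha_0-64u$. Proposition~\ref{prop:fix}, applied to $\hat p$, gives
\[
\hat z\ge\hat v^\star_T(s_0,\alpha_1-u),\qquad\hat F(\hat z)\le\alpha_1+u .
\]
Applied at the level $\hat F(\hat z)+u<1$, it gives $j_0/J\le\hat F(\hat z)+u$. Applied at the level $j_0/J$, it then gives $\hat\PP^\pi[\tilde G_T<\hat z]\le\hat F(\hat z)+2u$.

Let $z^\star=v^\star_T(s_0,\alpha_0-\eps)$. By \eqref{eq:dual} and \eqref{eq:emp}, $\hat F(z^\star)\le\alpha_0-\eps+2u\le\alpha_1-u$. Hence $\hat z\ge z^\star$.

Finally, take $z=\hat z$ and $x=F(\hat z)$. Minimizing the second inequality of \eqref{eq:emp} over policies gives
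\[
\Phi_-(x)\le\hat F(\hat z)+u\le\alpha_1+2u\le\Phi_-(\alpha_1+3u),
\]
so $x\le\alpha_1+3u$. For our policy $\pi$, the two inequalities of \eqref{eq:emp} give $\hat\E^\pi[\Gamma]\le4\theta x(1-x)+8u$. The map $x\mapsto x+16\theta x(1-x)$ is increasing on $[0,1]$, so \eqref{eq:gap} and \eqref{eq:transfer} yield
\[
\PP^\pi[\tilde G_T<\hat z]\le x+16\theta x(1-x)+36u\le\alpha_1+55u\le\alpha_0 .
\]
Thus $\VaR^{\pi,s_0}_{\alpha_0}[\tilde G_T]\ge\hat z\ge z^\star$.
\end{proof}

\end{document}
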